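# Algorithms and tight bounds for classification at uniform and universal rates simultaneously

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classification algorithm can be judged by its *uniform* (PAC) rate, which bounds its excess error over all distributions at once. It can also be judged by its *universal* rate, which describes its learning curve on each fixed distribution. The optimal rates of both kinds are known in the realizable and the unrealizable case, but they are attained by different algorithms.

This paper determines when one algorithm attains all four. For a class of finite VC dimension with at least three members, this is possible if and only if the class is finite or has an infinite Littlestone tree.

For every remaining VC class we find the exact trade-off. With $N$ examples, a uniform rate of order $\varepsilon_N$ allows the universal rate $\varepsilon_N e^{-\omega(N\varepsilon_N^2)}$ and nothing faster. Thus these classes are learnable at nearly exponential rates, yet no minimax optimal learner does better than $o(N^{-1/2})$ on them. The same algorithm attains the optimal trade-off under Tsybakov noise without knowing the noise exponent.

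**Index Terms:** Universal learning, PAC learning, Agnostic learning, Standard Optimal Algorithm, Littlestone tree

## I. Introduction

### A. Uniform and Universal Learning

A learner receives $N$ independent labelled examples and returns a classifier, whose error is compared with the least error in a hypothesis class.

A uniform bound on this excess error can be evaluated before any data are seen. It may be very pessimistic, because the worst distribution is allowed to change with $N$. A universal bound fixes the distribution and lets $N$ grow. It can decay much faster, but its constants depend on the distribution, so it promises nothing at a given sample size.

One would like both guarantees, without having to know whether the labels are noisy. This paper asks when that is possible and what must be given up when it is not.

### B. Basic Settings and Terminologies

(i) **Hypothesis class.** $\mathcal H$ is a set of classifiers $\mathcal X\to\{0,1\}$ of VC dimension $1\le d<\infty$. Other classes have no uniform rate, or are trivial. We adopt the measurability conventions of [2].

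(ii) **Errors.** For a distribution $P$ on $\mathcal X\times\{0,1\}$, write
$$\mathrm{er}(f)=P(f(X)\ne Y),\qquad L^*=\inf_{h\in\mathcal H}\mathrm{er}(h),\qquad \mathcal E(f)=\mathrm{er}(f)-L^*,$$
and $\rho(f,g)=P(f(X)\ne g(X))$. Note that $|\mathrm{er}(f)-\mathrm{er}(g)|\le\rho(f,g)$. The empirical versions are $\widehat{\mathrm{er}}$ and $\hat\rho$. In the analysis, classifiers at distance zero are identified.

(iii) **Realizable and unrealizable cases.** $P$ is realizable if $L^*=0$ and unrealizable otherwise.

(iv) **Risk.** The output $\hat f$ of a learner need not belong to $\mathcal H$. Its risk is $\mathbb E[\mathcal E(\hat f)^+]$. Our lower bound will also cover the signed quantity $\mathbb E[\mathcal E(\hat f)]$.

(v) **Uniform rate.** A learner has uniform rate $\varepsilon_N$ if its risk is at most $\varepsilon_N$ for all $P$ and $N$. It is *PAC-optimal* if, for all $P$, $N$ and $u\ge1$, with probability at least $1-e^{-u}$,
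$$\mathcal E(\hat f)\le C\left(\sqrt{\frac{L^*(d+u)}N}+\frac{d+u}N\right).\tag{1}$$
This implies risk $O(d/N)$ in the realizable case and $O(\sqrt{d/N})$ in general.

(vi) **Universal rate.** A learner has universal rate $R_N$ if its risk is $O(R_N)$ for each fixed $P$. The rate is *exponential* if the risk is at most $C_Pe^{-c_PN}$. The rate $o(N^{-1/2})$ is optimal if it is attained for each $P$, while no prescribed sequence $R_N=o(N^{-1/2})$ is attainable.

(vii) **Infinite Littlestone tree.** This is an infinite complete binary tree with a point of $\mathcal X$ at each node and the labels $0,1$ on the two outgoing edges. Every finite path from the root must be consistent with some $h\in\mathcal H$.

(viii) **Noise exponent.** $P$ has noise exponent $\alpha\in(0,1]$ if there are $M<\infty$ and a classifier $h^*$ with $\rho(h,h^*)\le M\mathcal E(h)^\alpha$ for all $h\in\mathcal H$. This is the Bernstein form of Tsybakov's condition [15].

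(ix) **Constants.** $C,c$ denote positive absolute constants. $C_P,c_P$ may depend on $\mathcal H$, $P$ and other parameters that are held fixed. All may change from line to line.

We use the following standard facts. For a class $\mathcal F$ and a sample of size $n$, put
$$W=\sqrt n\,\sup_{f,g\in\mathcal F}\max\big\{|\widehat{\mathrm{er}}(f)-\mathrm{er}(f)|,\ |\hat\rho(f,g)-\rho(f,g)|\big\},$$
$$\Omega(r)=\sqrt n\sup_{f,g\in\mathcal F:\ \rho(f,g)\le r}\big|(\mathrm{er}(g)-\mathrm{er}(f))-(\widehat{\mathrm{er}}(g)-\widehat{\mathrm{er}}(f))\big|.$$

**Lemma 1.** *Let $\mathcal F$ have VC dimension at most $D$, where $D\ge1$, and let $0<r\le1$.*

(a) [9] *$\Pr(W>C\sqrt D+t)\le e^{-2t^2}$ for $t\ge0$. Hence $\mathbb EW^2\le CD$.*

(b) [10] *$\mathbb E\,\Omega(r)\le C\big(\sqrt{Dr\ln(e/r)}+D\ln(e/r)/\sqrt n\big)$.*

(c) [11] *Under any probability measure, an $r$-separated subset of $\mathcal F$ has at most $e(D+1)(2e/r)^D$ members. Hence the $\rho$-closure $\overline{\mathcal F}$ is compact.*

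(d) [12] *There is an absolute $c_1$ such that the following holds for $\nu\in(0,1]$, $a\in(0,1)$ and $u\ge1$. If $n\ge c_1(D\ln(e/\nu)+u)/(a^2\nu)$, then with probability at least $1-e^{-u}$ every $g\in\mathcal F$ satisfies $|\widehat{\mathrm{er}}(g)-\mathrm{er}(g)|\le a(\widehat{\mathrm{er}}(g)+\mathrm{er}(g)+\nu)$.*

(e) (Bernstein) *For fixed classifiers $f,g$, the probability that $\widehat{\mathrm{er}}(g)-\widehat{\mathrm{er}}(f)$ deviates from its mean by at least $t$ in a given direction is at most $\exp\big(-nt^2/(2\rho(f,g)+2t)\big)$.*

## II. Existing methodologies

### A. Uniform rates

The optimal uniform rates are $d/N$ in the realizable case and $\sqrt{d/N}$ in general [7], [8]. Mathiasen, Qian and Zhivotovskiy obtained both, together with the intermediate rates.

**Theorem 2** [6]. *Every class of finite VC dimension has a learner satisfying (1) with an absolute constant.*

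We call this learner $\mathsf{Opt}$ and use it only through (1).

### B. Universal rates in the realizable case

Bousquet, Hanneke, Moran, van Handel and Yehudayoff extended the Standard Optimal Algorithm to all classes without an infinite Littlestone tree.

**Theorem 3** [2, Section 4.1]. *Suppose $\mathcal H$ has no infinite Littlestone tree. There are learners $\mathsf{SOA}$ (deterministic) and $\mathsf{Exp}$ such that, for every realizable $P$:*

(a) *the probability that $\mathsf{SOA}$, trained on $b$ examples, has error exactly zero tends to $1$ as $b\to\infty$;*

(b) *$\mathsf{Exp}$, trained on $n$ examples, has expected error at most $C_Pe^{-c_Pn}$.*

We let $\mathsf{SOA}$ return the zero function on samples that $\mathcal H$ cannot fit.

### C. Universal rates in the unrealizable case

Hanneke and Moran [3] determined the optimal universal rates without realizability. Table I collects the known results. The entry $e^{-o(N)}$ means that $e^{-\psi(N)}$ is attainable for each prescribed $\psi(N)=o(N)$, while an exponential rate is not.

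| Class | Uniform, realizable | Uniform, all $P$ | Universal, realizable | Universal, all $P$ |
|---|---|---|---|---|
| Finite | $d/N$ | $\sqrt{d/N}$ | exponential | exponential |
| Infinite, no infinite Littlestone tree | $d/N$ | $\sqrt{d/N}$ | exponential | $e^{-o(N)}$ |
| Infinite Littlestone tree | $d/N$ | $\sqrt{d/N}$ | $1/N$ | $o(N^{-1/2})$ |

*Table I. Separately optimal rates for VC classes with $|\mathcal H|\ge3$ [2], [3], [7], [8].*

Hanneke and Xu [4] showed that the universal rate of empirical risk minimization (ERM) is exponential for finite classes and exactly $o(N^{-1/2})$ for infinite VC classes. So ERM falls short in the middle row. It also fails to satisfy (1) in general.

### D. Combining guarantees

The closest work is that of Høgsgaard, Rebeschini and Wegel [5], who pose the compatibility question for regression with squared loss. They obtain both kinds of guarantee for finite classes by $Q$-aggregation, and they exhibit a trade-off for countably infinite classes. We know of no earlier answer for classification. Related conflicts between pointwise and minimax risk are classical in statistics [13], [14].

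In online classification, Sharma and Murthy [1] run a learner designed for the realizable case until the data refute realizability. Weighted Majority is kept up to date in reserve and takes over at that moment. This rule is our starting point.

## III. Proposed methodologies and Theoretical results

### A. Problem Statement and Objectives

We have two objectives.

(i) Find the best universal rates of a PAC-optimal learner, for every VC class.

(ii) Where these fall short of Table I, find exactly how much a weaker uniform guarantee buys.

### B. Approach

Following [1], we keep a preferred classifier until the data refute it, and hold another in reserve. In the realizable case one mistake is a refutation, and this gives Algorithm 1.

In the unrealizable case a refutation is a loss by some margin $\varepsilon$ on held-out data. The margin is paid for in the uniform bound, and false refutations are paid for in the universal bound. By Lemma 1(e), a false refutation between classifiers at distance $\rho\ge\varepsilon$ has probability at most $e^{-cn\varepsilon^2/\rho}$. A direct comparison of two existing learners has no control over $\rho$. At $\varepsilon\asymp n^{-1/2}$ it may then err with constant probability and lose even the rate $o(n^{-1/2})$.

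We therefore arrange that the decisive comparisons are between nearby classifiers. Algorithm 2 makes the margin proportional to the distance. Algorithm 3 uses $\mathsf{SOA}$ to generate candidates closer and closer to the reserve classifier.

Some ingredients come from earlier work. Majority votes of $\mathsf{SOA}$ over batches are from [2], and their use on relabelled data is from [3]. The compactness argument for $o(n^{-1/2})$ follows [3], [4].

### C. Proposed Methodologies

The $N$ examples are divided into six samples of size $n=\lfloor N/6\rfloor$. A *fresh sample* is one that has not yet been used. For $N<6$ the output is arbitrary.

#### (i) The realizability gate

> **Algorithm 1: Gate$(A)$**
>
> **Input:** a reserve learner $A$ that uses at most four samples.
>
> 1. If $\mathcal H$ has no infinite Littlestone tree, train $g=\mathsf{Exp}$ on the first sample. If $g$ makes no mistake on the second sample, return $g$.
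> 2. If some $h\in\mathcal H$ makes no mistake on the second sample, return $\mathsf{Opt}$ trained on a fresh sample.
> 3. Otherwise return $A$ trained on fresh samples.

**Analysis of Gate.** For any $t\ge0$,
$$\Pr(\text{step 1 returns }g\text{ and }\mathrm{er}(g)>t)\le e^{-nt}.\tag{2}$$

*Case 1: $P$ is realizable.* A hypothesis $h$ errs on the second sample with probability at most $n\,\mathrm{er}(h)$, which can be made arbitrarily small. So step 3 is almost surely not reached. If step 1 is present, the expected error of the output is at most
$$\mathbb E\,\mathrm{er}(g)+\Pr(g\text{ errs on the second sample})\le(n+1)\,\mathbb E\,\mathrm{er}(g).$$
By Theorem 3(b) this is exponentially small.

*Case 2: $P$ is unrealizable.* By (2), step 1 returns a classifier of positive excess error with probability at most $e^{-nL^*}$. Step 2 returns only if $W\ge L^*\sqrt n$ for the class $\mathcal H$. By Lemma 1(a) this has probability at most $C_Pe^{-c_Pn}$.

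**Theorem 4.** *Algorithm 1 has the following properties.*

(a) *For every $P$, with probability at least $1-e^{-u}$, its excess error is at most the largest of $u/n$, the excess error of $\mathsf{Opt}$ and the excess error of $A$.*

(b) *On realizable distributions it satisfies (1). Its universal rate on them is exponential if $\mathcal H$ has no infinite Littlestone tree.*

(c) *On an unrealizable $P$, its risk exceeds that of $A$ by at most $C_Pe^{-c_Pn}$.*

*Proof.* Part (a) is (2) with $t=u/n$. Part (b) follows from (2), Theorem 2 and Case 1. Part (c) is Case 2. ∎

#### (ii) Polishing a PAC-optimal learner

The next algorithm forces the output of $\mathsf{Opt}$ into a VC class that does not grow with $n$, and then improves it within that class. The dimension of this class is very large. The following lemma, proved in Appendix A, keeps it out of the uniform bound.

**Lemma 5.** *For each $D\ge1$ and $\gamma\in(0,1]$ there are $r,\lambda,n_0>0$, depending only on $D$ and $\gamma$, with the following property. Let $\mathcal F$ have VC dimension at most $D$. Fix $P$, $f\in\mathcal F$, $n\ge n_0$ and $u\ge1$. With probability at least $1-e^{-u}$,*
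$$\mathrm{er}(g)\le\mathrm{er}(f)+C\left(\sqrt{\frac{(\mathrm{er}(f)+\gamma^2)u}n}+\frac un\right)$$
*for every $g\in\mathcal F$ that satisfies one of the following:*

(a) *$\widehat{\mathrm{er}}(g)\le\widehat{\mathrm{er}}(f)$ and $\hat\rho(g,f)\le r$;*

(b) *$\widehat{\mathrm{er}}(g)+\lambda\hat\rho(g,f)/\sqrt n\le\widehat{\mathrm{er}}(f)$.*

For each integer $k\ge1$ we fix parameters in the following order.

- $r_k$ is the radius given by Lemma 5 for $(d,k^{-1/2})$.
- $J_k$ is the packing bound of Lemma 1(c) for $(d,r_k)$, rounded up.
- $\mathcal F_k\supseteq\mathcal H$ is the class of all Boolean functions of $J_k$ members of $\mathcal H$. It has at most $2^{2^{J_k}}(s+1)^{dJ_k}$ patterns on $s$ points, so its VC dimension is at most some finite $D_k$.
- $\lambda_k$ is the penalty given by Lemma 5 for $(D_k,k^{-1/2})$.
- $n_k$ is the larger of the two values of $n_0$.

> **Algorithm 2: Polish**
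>
> Each step uses a fresh sample.
>
> 1. Compute $\hat L=\min_{h\in\mathcal H}\widehat{\mathrm{er}}(h)$. If $\hat L>0$, put $k=\lceil1/\hat L\rceil$. If $\hat L=0$ or $n<n_k$, return $\mathsf{Opt}$ trained on the next sample.
> 2. Starting from $\mathcal H$, repeatedly select a remaining hypothesis of least empirical error and discard all hypotheses within empirical distance $r_k$ of it. Let $h_1,\dots,h_J$ be those selected, so that $J\le J_k$.
> 3. Partition $\mathcal X$ according to the values of $h_1,\dots,h_J$. Let $\pi(x)$ be a fixed representative of the cell of $x$. Train $\mathsf{Opt}$ on the examples $(\pi(X_i),Y_i)$ to get $f_0$, and put $f=f_0\circ\pi\in\mathcal F_k$.
> 4. Return a minimizer $\hat g$ over $\mathcal F_k$ of $\widehat{\mathrm{er}}(g)+\lambda_k\hat\rho(g,f)/\sqrt n$.

**Analysis of Polish.**

*Case 1: $n$ is fixed and $P$ is arbitrary.* Put $v=(d+u)/n$ and $\sigma=\sqrt{L^*v}+v$. Fix $h^\circ\in\mathcal H$ with $\mathrm{er}(h^\circ)\le L^*+1/n$. If step 1 returns, Theorem 2 applies. Otherwise we use four statements, each of which fails with probability at most $e^{-u}$.

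First, Bernstein's inequality gives
$$1/k\le\hat L\le\widehat{\mathrm{er}}(h^\circ)\le C(L^*+v).$$
Consequently,
$$x\le L^*+O(\sigma)\quad\text{implies}\quad\sqrt{(x+1/k)v}+v=O(\sigma).\tag{3}$$

Second, consider the $h_j$ that caused $h^\circ$ to be discarded. It satisfies condition (a) of Lemma 5 relative to $h^\circ$. By (3), $\mathrm{er}(h_j)\le L^*+O(\sigma)$.

Third, let $P'$ be the law of $(\pi(X),Y)$. Since $h_j\circ\pi=h_j$, the infimum of the error over $\mathcal H$ under $P'$ is at most $\mathrm{er}(h_j)$. The error of $f_0$ under $P'$ equals the error of $f$ under $P$. Theorem 2, applied to $P'$, and (3) give $\mathrm{er}(f)\le L^*+O(\sigma)$.

Fourth, $f$ competes in step 4, so $\hat g$ satisfies condition (b) of Lemma 5 relative to $f$. By (3), $\mathrm{er}(\hat g)\le L^*+O(\sigma)$.

All implied constants are absolute. Replacing $u$ by $u+2$ absorbs the union bound and gives (1).

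*Case 2: an unrealizable $P$ is fixed and $n\to\infty$.* By Lemma 1(a), $\hat L\ge L^*/2$ except with exponentially small probability. On this event $k\le\lceil2/L^*\rceil$, and for large $n$ step 1 does not return. It therefore suffices to treat one fixed $k$. Write $\mathcal F=\mathcal F_k$ and $\lambda=\lambda_k$, and let $W,\Omega$ refer to $\mathcal F$ and the last sample.

Since $\mathcal H\subseteq\mathcal F$ and the penalty is at most $\lambda/\sqrt n$,
$$\mathcal E(\hat g)\le(2W+\lambda)/\sqrt n.\tag{4}$$
If $\mathcal H$ is finite, so is $\mathcal F$, and its positive excess errors are bounded away from zero. Then (4) and Lemma 1(a) give $\Pr(\mathcal E(\hat g)>0)\le C_Pe^{-c_Pn}$.

In general, let $\mathcal N=\{g\in\overline{\mathcal F}:\mathcal E(g)\le0\}$. It is nonempty because $\overline{\mathcal H}$ is compact. Fix $s\in(0,1]$. The members of $\overline{\mathcal F}$ at distance at least $s$ from $\mathcal N$ form a compact set on which $\mathcal E$ is positive. So there is $\Delta>0$ such that every $g\in\mathcal F$ with $\mathcal E(g)\le\Delta$ is at distance less than $s$ from $\mathcal N$.

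By (4), $\mathcal E(\hat g)\le\Delta$ except with exponentially small probability. In that event some $g'\in\mathcal F$ has $\rho(\hat g,g')<s$ and $\mathcal E(g')\le1/n$. Minimality of $\hat g$ and the triangle inequality give
$$\widehat{\mathrm{er}}(\hat g)-\widehat{\mathrm{er}}(g')\le\frac{\lambda\hat\rho(\hat g,g')}{\sqrt n}\le\frac{\lambda(s+W/\sqrt n)}{\sqrt n}.$$
Hence $\sqrt n\,\mathcal E(\hat g)\le n^{-1/2}+\Omega(s)+\lambda(s+W/\sqrt n)$. By Lemma 1(a) and (b),
$$\limsup_{n\to\infty}\sqrt n\,\mathbb E[\mathcal E(\hat g)^+]\le C\sqrt{D_ks\ln(e/s)}+\lambda s.\tag{5}$$

**Theorem 6.** *Algorithm 2 is PAC-optimal. On every unrealizable $P$ its risk is $o(n^{-1/2})$, and it is exponentially small if $\mathcal H$ is finite.*

*Proof.* Case 1 gives (1). The other claims follow from Case 2, letting $s\to0$ in (5). ∎

#### (iii) Rounding with SOA

In this part $\mathcal H$ has no infinite Littlestone tree. We relabel points with an empirical risk minimizer $f$, which makes them realizable. A short batch labelled by $f$ is usually also labelled correctly by a nearby optimal classifier, and $\mathsf{SOA}$ can recover that classifier exactly.

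> **Algorithm 3: Round$(\varepsilon)$**
>
> **Input:** a margin $\varepsilon\ge\sqrt{d/n}$.
>
> **Initialize:** $m=\lceil\varepsilon^{-1/2}\rceil$ and $B=\lfloor n/(3m)\rfloor$.
>
> 1. Let $f\in\mathcal H$ minimize the empirical error on a fresh sample.
> 2. From the points of a second fresh sample, form disjoint $m$-tuples $U_i,U_i',T_i$ for $i=1,\dots,B$.
> 3. For $b\le m$, let $z_{i,b}$ be the output of $\mathsf{SOA}$ on the first $b$ points of $U_i$, labelled by $f$. Define $z'_{i,b}$ from $U_i'$ in the same way. Let $g_b$ be the pointwise majority of $z_{1,b},\dots,z_{B,b}$, with ties resolved to $0$.
> 4. Using a third fresh sample for (T2) and (T3), return the first $g_b$ that passes all three tests:
>    - (T1) for at least $0.8B$ indices $i$, the classifiers $z_{i,b}$ and $z'_{i,b}$ agree on all of $T_i$;
>    - (T2) $\hat\rho(g_b,f)\le1/b$;
>    - (T3) $\widehat{\mathrm{er}}(g_b)\le\widehat{\mathrm{er}}(f)+\varepsilon$.
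> 5. If no $g_b$ passes, return $f$.

**Analysis of Round.** Denote the output by $\hat g$.

*Case 1: $n$ is fixed and $P$ is arbitrary.* Condition on the first two samples and fix $t\in[n^{-1/2},1]$. Call $b$ bad if $\mathrm{er}(g_b)>\mathrm{er}(f)+\varepsilon+t$. For a bad $b$, the distance $\rho_b=\rho(g_b,f)$ exceeds $\varepsilon+t$.

If $\rho_b\le2/b$, Lemma 1(e) shows that $g_b$ passes (T3) with probability at most
$$e^{-nt^2/(4\rho_b)}\le e^{-bnt^2/8}.$$
If $\rho_b>2/b$, the Chernoff bound shows that it passes (T2) with probability at most
$$e^{-n\rho_b/8}\le e^{-n\varepsilon/8}e^{-nt^2/8}.$$
Since $\varepsilon\ge n^{-1/2}$, we have $me^{-n\varepsilon/8}\le2n^{1/4}e^{-\sqrt n/8}\le C$. Summing over $b$ gives
$$\Pr\big(\mathrm{er}(\hat g)>\mathrm{er}(f)+\varepsilon+t\big)\le Ce^{-nt^2/8}.$$
Also $\mathcal E(f)\le2W/\sqrt n$, with $W$ taken on the first sample. By Lemma 1(a), for $u\ge1$, with probability at least $1-e^{-u}$,
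$$\mathcal E(\hat g)\le\varepsilon+C\sqrt{(d+u)/n}.\tag{6}$$
Integrating the tail yields $\mathbb E[(\mathcal E(\hat g)^+)^2]\le C\varepsilon^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\mathcal E(\hat g)^+]\le C\varepsilon\sqrt{\Pr(\mathcal E(\hat g)>0)}.\tag{7}$$

*Case 2: $P$ is fixed and $\varepsilon$ is small.* We bound the probability in (7).

Draw $b$ independent points, and let $\Lambda_b$ be the random set of outputs of $\mathsf{SOA}$ on their $2^b$ labellings. Put
$$\mathcal A_b=\{z:\Pr(z\in\Lambda_b)\ge0.6\}.$$
This set has at most $2^b/0.6$ members. It does not depend on $f$, $n$ or $\varepsilon$.

Let $\Lambda_b'$ be an independent copy of $\Lambda_b$. Let $\zeta_b(m)$ be the probability that some $z\in\Lambda_b$ and $z'\in\Lambda_b'$ with $\rho(z,z')>0$ agree on $m$ further independent points. There are finitely many such pairs, so bounded convergence gives $\zeta_b(m)\to0$ as $m\to\infty$.

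Call $h\in\overline{\mathcal H}$ *$b$-identifiable* if $\mathsf{SOA}$, given $b$ independent points labelled by $h$, returns $h$ with probability at least $0.98$. The law of $(X,h(X))$ is realizable. By Theorem 3(a), each $h\in\overline{\mathcal H}$ is therefore $b(h)$-identifiable for some $b(h)\ge1$.

**Lemma 7.** *Condition on $f$, and let $b\le m$ satisfy $\zeta_b(m)\le0.1$. Each of the following fails with probability at most $e^{-B/50}$.*

(a) *If $g_b$ passes (T1), then $g_b\in\mathcal A_b$.*

(b) *For a given $b$-identifiable $h$ with $\rho(f,h)\le1/(50b)$, the candidate $g_b$ passes (T1) and equals $h$.*

*Proof.* Given $f$, the $B$ blocks are independent and identically distributed. Both parts use Hoeffding's inequality with deviation $0.1$.

(a) Suppose $\Pr(z_{1,b}=z)\ge0.6$ for some $z$. Then $z\in\mathcal A_b$. Except with probability $e^{-B/50}$, more than half of the voters equal $z$, and then $g_b=z$.

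If there is no such $z$, then $\Pr(z_{1,b}=z'_{1,b})\le0.6$. The two classifiers therefore agree on $T_1$ with probability at most $0.6+\zeta_b(m)\le0.7$. So (T1) is passed with probability at most $e^{-B/50}$.

(b) The classifiers $f$ and $h$ give the same labels to $b$ random points with probability at least $0.98$. Thus $z_{i,b}=z'_{i,b}=h$ with probability at least $0.92$. Except with probability $e^{-B/50}$ this holds for at least $0.8B$ indices, which almost surely implies both claims. ∎

Fix $\eta\in(0,1)$. The set $\mathcal O=\{h\in\overline{\mathcal H}:\mathcal E(h)=0\}$ is nonempty and compact. The open balls of radius $\min\{\eta,1/(50b(h))\}$ about its members cover it. Take a finite subcover, and let $\bar b$ be the largest $b(h)$ among its centres.

Choose $\Delta>0$ with two properties.

- Every $f\in\mathcal H$ with $\mathcal E(f)\le\Delta$ lies in a ball of the subcover. This is possible because the uncovered part of $\overline{\mathcal H}$ is compact and disjoint from $\mathcal O$.
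- Every member of the finite set $\mathcal A_1\cup\dots\cup\mathcal A_{\bar b}$ has excess error at most $0$ or at least $3\Delta$.

Let $\varepsilon$ be so small that $\varepsilon\le\min\{\Delta,\eta\}$, $m\ge\bar b$, and $\zeta_b(m)\le0.1$ for all $b\le\bar b$.

By Lemma 1(a), $\mathcal E(f)\le\Delta$ except with probability $C_Pe^{-c_Pn}$. Condition on such an $f$. Let $h$ be the centre of a ball containing it, and put $b^*=b(h)$. We exclude four events.

1. Lemma 7(a) fails for some $b\le\bar b$, or Lemma 7(b) fails for $h$ and $b^*$. The probability is at most $(\bar b+1)e^{-B/50}$.
2. Some $g_b$ with $b\le\bar b$ and $\mathcal E(g_b)\ge3\Delta$ passes (T3). By Hoeffding's inequality the probability is at most $\bar be^{-n\Delta^2/2}$.
3. $\hat\rho(h,f)>1/b^*$. By Hoeffding's inequality the probability is at most $e^{-n/\bar b^2}$.
4. $\widehat{\mathrm{er}}(h)>\widehat{\mathrm{er}}(f)+\varepsilon$. With $t=\varepsilon+\mathcal E(f)\ge\varepsilon$, Lemma 1(e) bounds the probability by
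$$\exp\left(-\frac{nt^2}{2\rho(f,h)+2t}\right)\le\exp\left(-\frac{n\varepsilon^2}{4\eta}\right).\tag{8}$$

Outside these events $g_{b^*}=h$ passes every test, so the algorithm returns some $g_b$ with $b\le b^*$. This $g_b$ passes (T1), so it lies in $\mathcal A_b$. It passes (T3), so its excess error is below $3\Delta$ and hence at most zero. Since $B\ge n\sqrt\varepsilon/6-1$, we obtain
$$\Pr(\mathcal E(\hat g)>0)\le C_Pe^{-c_Pn\sqrt\varepsilon}+e^{-n\varepsilon^2/(4\eta)},\tag{9}$$
where $C_P,c_P$ may depend on $\eta$.

**Theorem 8.** *Suppose $\mathcal H$ has no infinite Littlestone tree. Algorithm 3 has the following properties.*

(a) *It satisfies (6) for every $P$.*

(b) *For every $P$ and $K>0$ there is $\varepsilon_0>0$ such that its risk is at most $\varepsilon e^{-Kn\varepsilon^2}$ whenever $\sqrt{d/n}\le\varepsilon\le\varepsilon_0$.*

(c) *If $P$ has noise exponent $\alpha$, there is $\varepsilon_0>0$ such that its risk is at most $C_P\exp(-c_Pn\varepsilon^{2-\alpha})$ whenever $\sqrt{d/n}\le\varepsilon\le\varepsilon_0$.*

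*Proof.* Part (a) is Case 1.

For (b), note that $n\sqrt\varepsilon=\varepsilon^{-3/2}\,n\varepsilon^2$ and $n\varepsilon^2\ge1$. So for small $\varepsilon$ the first term of (9) is at most the second. By (7), the risk is at most $C\varepsilon e^{-n\varepsilon^2/(8\eta)}$ with $C\ge1$ absolute. Choose $\eta$ with $1/(8\eta)\ge K+\ln C$.

For (c), take $\eta=1/2$. The noise condition extends to $\overline{\mathcal H}$ by continuity, so $\mathcal O=\{h^*\}$. In (8) we then have $\rho(f,h)\le Mt^\alpha$ and $t\le2t^\alpha$. Its left side is thus at most $\exp(-n\varepsilon^{2-\alpha}/(2M+4))$. Substitute this for the last term of (9), and use $\sqrt\varepsilon\ge\varepsilon^{2-\alpha}$. ∎

### D. A Matching Lower Bound

The following theorem holds for every infinite class and every learner, including improper and randomized ones. It uses an eluder sequence, as in [3], [4], and a chi-square change of measure in the manner of Brown and Low [13].

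**Theorem 9.** *Let $\mathcal H$ be infinite, and let $0<\varepsilon_N\to0$. Suppose a learner has $\mathbb E[\mathcal E(\hat f)]\le\varepsilon_N$ for all distributions and all $N$.*

(a) *For every sequence $K_N$ that is unbounded above, there is a $P$ such that*
$$\mathbb E[\mathcal E(\hat f)]\ge\varepsilon_N\exp(-K_NN\varepsilon_N^2)$$
*along a sequence of sample sizes on which $K_N\to\infty$.*

(b) *For every $\alpha\in(0,1]$ there is a $P$ with noise exponent $\alpha$ such that $\mathbb E[\mathcal E(\hat f)]\ge\varepsilon_N\exp(-48N\varepsilon_N^{2-\alpha})$ for infinitely many $N$.*

*Proof.* Put $\mathcal H_0=\mathcal H$. Given an infinite $\mathcal H_{i-1}$, choose a point $x_i$ on which two of its members disagree. Choose $y_i$ so that $\mathcal H_i=\{h\in\mathcal H_{i-1}:h(x_i)=y_i\}$ is infinite, and pick $h_i\in\mathcal H_{i-1}\setminus\mathcal H_i$. The points $x_i$ are distinct. Moreover $h_i(x_j)=y_j$ for $j<i$, and $h_i(x_i)\ne y_i$.

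We shall choose sample sizes $N_2<N_3<\cdots$ and masses $p_2,p_3,\dots$ with sum at most $1/2$. Writing $a_i=4\varepsilon_{N_i}$, we require
$$a_i\le p_i/2,\qquad a_{i+1}\le a_i/5\qquad(i\ge2).\tag{10}$$
Put $p_1=1-\sum_{i\ge2}p_i$ and $a_1=p_1/2$. Define
$$P(x_i,y_i)=\frac{p_i+a_i}2,\qquad P(x_i,1-y_i)=\frac{p_i-a_i}2.$$
The errors of the $h_i$ converge to the Bayes error $\sum_j(p_j-a_j)/2$. So this number is $L^*$, and every classifier $f$ satisfies
$$\mathcal E(f)=\sum_ja_j\mathbf 1[f(x_j)\ne y_j].\tag{11}$$

Fix $i\ge2$ and $N=N_i$. Obtain $Q$ from $P$ by exchanging the two masses at $x_i$, and keep the symbol $L^*$ for the value under $P$. Under $Q$, the error of $h_i$ is at most $L^*+\sum_{j>i}a_j\le L^*+a_i/4$. The error of any $f$ under $Q$ is at least $L^*+a_i\mathbf 1[f(x_i)=y_i]$. The uniform guarantee for $Q$ therefore gives
$$a_i\Pr\nolimits_Q(\hat f(x_i)=y_i)-a_i/4\le\varepsilon_N=a_i/4.$$
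So the event $E=\{\hat f(x_i)\ne y_i\}$ has $\Pr_Q(E)\ge1/2$. On the other hand,
$$\chi^2(Q\|P)=\frac{2a_i^2}{p_i+a_i}+\frac{2a_i^2}{p_i-a_i}\le\frac{6a_i^2}{p_i}=\frac{96\varepsilon_N^2}{p_i}.$$
By the Cauchy–Schwarz inequality, $\Pr_Q(E)^2\le\Pr_P(E)\,(1+\chi^2(Q\|P))^N$. Together with (11), this gives under $P$
$$\mathbb E[\mathcal E(\hat f)]\ge a_i\Pr\nolimits_P(E)\ge\varepsilon_N\exp(-96N\varepsilon_N^2/p_i).\tag{12}$$

For (a), take $p_i=2^{-i}$ for $i\ge2$. Choose the $N_i$ successively so that (10) holds and $K_{N_i}\ge96\cdot2^i$. Then (12) is the claim.

For (b), take $p_i=2a_i^\alpha$ for $i\ge2$. Choose the $N_i$ so that (10) holds, $p_2\le1/4$ and $p_{i+1}\le p_i/2$. Then (12) gives the stated bound.

It remains to check the noise condition. Let $h^*(x_j)=y_j$ for all $j$, and let $i$ be the first index with $h(x_i)\ne y_i$. If $i\ge2$, then
$$\rho(h,h^*)\le2p_i=4a_i^\alpha\le4\mathcal E(h)^\alpha.$$
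If $i=1$, then $\mathcal E(h)\ge1/4$, and again $\rho(h,h^*)\le4\mathcal E(h)^\alpha$. ∎

### Contributions

| Class | Learner | Uniform guarantee | Universal, realizable | Universal, all $P$ |
|---|---|---|---|---|
| Finite | Gate(Polish) | (1) | exponential | exponential |
| Infinite, no infinite Littlestone tree | Gate(Polish) | (1) | exponential | $o(N^{-1/2})$ |
| Infinite, no infinite Littlestone tree | Gate(Round) | $O(\varepsilon_N)$, and (1) if realizable | exponential | $\varepsilon_Ne^{-\omega(N\varepsilon_N^2)}$ |
| Infinite Littlestone tree | Gate(Polish) | (1) | $1/N$ | $o(N^{-1/2})$ |

*Table II. The guarantees in each row hold for one learner. The universal rates are optimal given the uniform guarantee.*

**Theorem 10.** *Let $\mathcal H$ have finite VC dimension and at least three members. Gate(Polish) is PAC-optimal and has the universal rates in Table II. No learner with uniform rate $O(N^{-1/2})$ improves any of them. Hence one learner attains all four rates of Table I if and only if $\mathcal H$ is finite or has an infinite Littlestone tree.*

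*Proof.* The upper bounds follow from Theorems 4 and 6. Every universal rate of Gate(Polish) matches Table I, except the rate over all $P$ for infinite classes without an infinite Littlestone tree.

For such a class, let a learner have uniform rate $\varepsilon_N=A/\sqrt N$, and let $0<R_N=o(N^{-1/2})$. Apply Theorem 9(a) with $K_N=\ln(\varepsilon_N/R_N)/(2A^2)$. It gives a $P$ whose risk is at least $\sqrt{\varepsilon_NR_N}$ infinitely often. This is not $O(R_N)$. ∎

**Theorem 11.** *Let $\mathcal H$ be an infinite class of VC dimension $d$ with no infinite Littlestone tree. Let $\sqrt{d/N}\le\varepsilon_N\to0$.*

(a) *Gate(Round$(4\varepsilon_N)$) has uniform rate $C\varepsilon_N$ and attains both optimal realizable rates. For every $P$ and every $K$, its risk is at most $\varepsilon_Ne^{-KN\varepsilon_N^2}$ for all large $N$.*

(b) *Let $R_N>0$. Some learner has uniform rate $O(\varepsilon_N)$ and universal rate $R_N$ if and only if there is a $K$ such that*
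$$R_N\ge\varepsilon_Ne^{-KN\varepsilon_N^2}\quad\text{for all }N.$$

(c) *On distributions with noise exponent $\alpha$, the best universal rate among learners with uniform rate $O(\varepsilon_N)$ is $\exp(-\Theta(N\varepsilon_N^{2-\alpha}))$. The learner in (a) attains it for every $\alpha\in(0,1]$.*

*Proof.* For $N\ge6$ we have $n\ge N/12$, so $4\varepsilon_N\ge\sqrt{d/n}$. Part (a) follows from Theorem 4, Theorem 8(a), and Theorem 8(b) applied with $K+2$. The exponentially small terms from the gate are negligible, because $N^{-1/2}\le\varepsilon_N\to0$.

Part (a) gives sufficiency in (b). If no such $K$ exists, then $K_N=\ln(\varepsilon_N/R_N)/(N\varepsilon_N^2)$ is unbounded above. For a learner with uniform rate $A\varepsilon_N$, apply Theorem 9(a) to the sequences $A\varepsilon_N$ and $K_N/(2A^2)$. For some $P$ the risk is at least $AR_Ne^{K_NN\varepsilon_N^2/2}$ along a sequence on which $K_N\to\infty$. This is not $O(R_N)$.

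Part (c) follows from Theorems 4, 8(c) and 9(b). The factor $\varepsilon_N$ in the lower bound is absorbed in the exponent, since $N\varepsilon_N^{2-\alpha}\ge N^{\alpha/2}$. ∎

## IV. Examples

### A. Construction of hypothesis classes

Threshold functions $h_i(x)=\mathbf 1[x\ge i]$ have VC dimension one and already show all three behaviours.

(i) On $\{1,\dots,T\}$ the class is finite, and one learner is optimal in all four senses.

(ii) On $\mathbb R$ the class has an infinite Littlestone tree. One learner is again optimal in all four senses.

(iii) On $\mathbb N$ the class is infinite and has no infinite Littlestone tree [2], so the guarantees conflict. In Theorem 9 one can take $x_i=i$ and $y_i=0$. The label of each point leans slightly towards $0$. A uniformly good learner must react to an equally slight lean towards $1$, and sampling noise sometimes imitates such a lean.

### B. Values of the trade-off

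| Uniform rate | Best universal rate, all $P$ | With noise exponent $1$ |
|---|---|---|
| $N^{-1/2}$ | $o(N^{-1/2})$ | $e^{-\Theta(\sqrt N)}$ |
| $\sqrt{(\ln N)/N}$ | $N^{-\omega(1)}$ | $e^{-\Theta(\sqrt{N\ln N})}$ |
| $N^{-1/3}$ | $e^{-\omega(N^{1/3})}$ | $e^{-\Theta(N^{2/3})}$ |
| $1/\ln N$ | $e^{-\omega(N/\ln^2N)}$ | $e^{-\Theta(N/\ln N)}$ |

*Table III. Theorem 11 evaluated for thresholds on $\mathbb N$. The growth of $\omega(\cdot)$ depends on $P$ and cannot be prescribed.*

**Observations.** Giving up a factor $\sqrt{\ln N}$ in the worst case makes every learning curve decay faster than every polynomial. The rates $o(N^{-1/2})$ and $e^{-o(N)}$ of [3] are the two ends of this one trade-off. Also, the slow universal rate of ERM found in [4] is shared by every learner with the same uniform rate.

## V. Conclusion and Future work

We determined, for every VC class, the best universal rates that are compatible with an optimal PAC guarantee. The realizable rates never conflict with it. The unrealizable rate conflicts with it exactly for infinite classes without an infinite Littlestone tree, and Theorem 11 gives the full trade-off for those classes.

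The algorithms are not computationally efficient, and the sample sizes $n_k$ at which polishing begins are very large. As usual for universal rates, the lower bounds hold for infinitely many $N$ and are not claimed for all $N$. It remains to find efficient versions for natural classes, and to determine the trade-off for multiclass problems with infinitely many labels.

## Appendix A. Proof of Lemma 5

Put $u_0=D\ln(e/\gamma^2)$.

*The case $u\le u_0$.* Let $r\le1/2$. Both conditions of the lemma imply $\widehat{\mathrm{er}}(g)\le\widehat{\mathrm{er}}(f)$.

Suppose $\hat\rho(g,f)\le r$. Then $\rho(g,f)\le2r$ unless $W>r\sqrt n$. Hence
$$\sqrt n\,(\mathrm{er}(g)-\mathrm{er}(f))\le\Omega(2r)+2W\mathbf 1[W>r\sqrt n].$$
Suppose instead that $\hat\rho(g,f)>r$. Then condition (b) holds, and
$$\sqrt n\,(\mathrm{er}(g)-\mathrm{er}(f))\le2W-\lambda r\le\frac{W^2}{\lambda r}.$$
In both cases the left side is at most
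$$Z=\Omega(2r)+\frac{2W^2}{r\sqrt n}+\frac{W^2}{\lambda r}.$$
By Lemma 1(a) and (b), we can choose $r$, and then $\lambda$ and $n_0$, so that $\mathbb EZ\le\gamma e^{-u_0}$ for all $n\ge n_0$. These choices depend only on $D$ and $\gamma$. Markov's inequality gives $\Pr(Z>\gamma)\le e^{-u_0}\le e^{-u}$. This suffices, because $\gamma/\sqrt n\le\sqrt{\gamma^2u/n}$.

*The case $u>u_0$.* The claim is trivial if $18c_1u/n>1$. Otherwise put
$$\nu=\max\{\mathrm{er}(f),\ \gamma^2,\ 18c_1u/n\},\qquad a=\sqrt{\frac{2c_1u}{n\nu}}\le\frac13.$$
Since $D\ln(e/\nu)\le u_0<u$, Lemma 1(d) applies. On its event $\widehat{\mathrm{er}}(f)\le2.5\nu$. Every $g$ with $\widehat{\mathrm{er}}(g)\le\widehat{\mathrm{er}}(f)$ then has $\mathrm{er}(g)\le5.5\nu$. Therefore
$$\mathrm{er}(g)-\mathrm{er}(f)\le\big(\mathrm{er}(g)-\widehat{\mathrm{er}}(g)\big)+\big(\widehat{\mathrm{er}}(f)-\mathrm{er}(f)\big)\le14a\nu=14\sqrt{2c_1\nu u/n}.$$
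Substituting the value of $\nu$ completes the proof. ∎
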